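# A Short Proof of the ZenoPS Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** A distributed learning system can defend itself against Byzantine workers by testing each update against a vector computed from trusted data. Xie, Koyejo, and Gupta stated an error bound for one such system, ZenoPS, that allows local steps, delays, and compression together. This paper gives a short, self-contained proof of that bound. It consists of (1) a three-line inequality that transfers the validation test to the true gradient, and (2) one telescoping sum. The argument covers synchronous and asynchronous training at once. It also improves the published constants and removes the compression term.

**Keywords:** distributed; SGD; Byzantine tolerance; validation; inversion

## 1. Introduction

When a model is trained on remote devices, the server receives updates that may be stale, compressed, or forged. ZenoPS [1] handles them with a single test. A validator runs a few steps of stochastic gradient descent (SGD) on trusted data. It approves an update only if the update is well aligned with the validator's own displacement and is not much longer.

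The main result of [1] is its Theorem 4, the error bound for asynchronous training with compression. Theorems 2 and 3 there are the synchronous versions. The published proof has three parts: an estimate of Byzantine tolerance in expectation, a descent argument built on that estimate, and a recursion for the compression residuals. Most of the work goes into replacing the validation vector by the true gradient. This is done in several stages, separately on the two sides of the test.

We make the replacement in one step. The resulting proof has three features:

- **One geometric inequality.** Sampling noise, data mismatch, local steps, and delay enter only through the distance between two vectors.
- **A deterministic argument.** The estimate holds for every run, and one expectation is taken at the end.
- **No analysis of the workers.** Updates are tested after compression, so the compressor and its residuals play no role.

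Section 2 reviews earlier work, and Section 3 states the bound to be proved. Section 4 explains the idea. Section 5 gives the results, which are proved in Appendix A. Section 6 shows by example why certain conventions are needed in reading the published statement, and Section 7 concludes. The entire proof of the main theorem is in Appendices A.1 and A.2.

## 2. Related Work

The closest work is [1], whose proof is the only one of this theorem that we know. Its validation test descends from Zeno [2] and Zeno++ [3]. The analyses of Zeno++ and of dSTAR [4] concern a single local step and assume a positive lower bound on the validation gradients, so they do not yield the theorem. AFLGuard [5] also filters asynchronous updates with trusted data, using a different test. For robust aggregation rules, the authors of [6] reduce Byzantine optimization to optimization with inexact gradients, and the authors of [7] derive probabilistic guarantees from deterministic ones. Our proof is in the same spirit.

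Alignment and length conditions on a search direction are classical in the theory of gradient methods with errors [8]. The descent inequality and its telescoping are standard [9], and our estimate of the validator's drift follows [1]. The identity behind Lemma 1 is the distance formula for inversion in a sphere, familiar from a proof of Ptolemy's theorem [10]. What we add is its application to the validation test.

## 3. Preliminaries

### 3.1. Notations

**Table 1.** Symbols. All norms are Euclidean, and $[n]=\{1,\dots,n\}$.

| Notation | Description |
|---|---|
| $F,\ F_r$ | Expectations of the loss $f(x;z)$ over the training and validation data |
| $T,\ H,\ \tau$ | Number of server steps, number of local steps, maximum delay |
| $\eta,\ \alpha$ | Positive learning rate and mixing weight |
| $\rho,\ \gamma$ | Positive parameters of the test |
| $\epsilon=cH^2\eta^2$ | Margin of the test |
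| $s_r,\ \delta$ | Validation batch size, approximation factor of the compressor |
| $\beta,\ \kappa$ | Abbreviations for $H\eta$ and $\sqrt{1+\gamma}$ |
| $G$ | Bound on the stochastic gradients, written $\sqrt{V_3}$ in [1] |

### 3.2. Problem Formulation

The goal is to minimize $F$ over $\mathbb R^d$, starting from a fixed $x_0$. The server advances only when it receives a nonzero approved update.

**Definition 1** (Validated run). *In each step $t\in[T]$, the server sets $x_t=x_{t-1}+\alpha u_t$, where $u_t\ne0$ satisfies*

$$\langle u_t,v_t\rangle\ge\rho\|v_t\|^2+\epsilon,\qquad \|u_t\|\le\kappa\|v_t\|. \tag{1}$$

*The validation vector $v_t=-\eta\sum_{h\in[H]}g_{t,h}$ comes from $H$ steps of SGD on validation batches $z_{t,h}$:*

$$y_{t,0}=x_{t'},\qquad g_{t,h}=\nabla f(y_{t,h-1};z_{t,h}),\qquad y_{t,h}=y_{t,h-1}-\eta g_{t,h},$$

*where $0\le t-1-t'\le\tau$.*

As in the proofs of [1], the test (1) refers to the vector actually applied, after any clipping or averaging, and the run is assumed to reach $T$ steps. Validation vectors may be reused. Nothing is assumed about how $u_t$ was produced. The synchronous mode is the case $\tau=0$, $\alpha=1$.

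We denote the validation noise and its average size by

$$\xi_{t,h}=g_{t,h}-\nabla F_r(y_{t,h-1}),\qquad N_t=\frac1H\sum_{h\in[H]}\|\xi_{t,h}\|.$$

### 3.3. Objectives

Let $\mathcal E_T=\frac1T\sum_{t\in[T]}\mathbb E\|\nabla F(x_{t-1})\|^2$. With $L,\sigma,\Delta,r$ as in Section 5.1, Theorem 4 of [1] asserts that

$$\begin{aligned}\mathcal E_T\le{}&\frac{\Delta}{T\alpha\beta\rho}+\frac{(2\tau+2+\alpha)(1+\gamma)+4(\tau+1)\rho}{\rho}L\beta G^2+\frac{(2+\gamma+4\rho)rG+r^2-2c}{2\rho}\\&+\frac{(1+\gamma)G\sigma}{\rho\sqrt{s_r}}+\frac{(1-\delta)(1+\gamma)L\sqrt H\,G^2}{2\rho\sqrt T\,(1-\sqrt{1-\delta})^2}.\end{aligned}\tag{2}$$

For the synchronous mode, Theorem 2 of [1] asserts that

$$\mathcal E_T\le\frac{\Delta}{T\beta\rho}+\frac{3+3\gamma+4\rho}{2\rho}L\beta G^2+\frac{(4+3\gamma+4\rho)rG+r^2-2c}{2\rho}+\frac{(1+\gamma)G\sigma}{\rho\sqrt{s_r}}.\tag{3}$$

Theorem 3 of [1] adds the last term of (2) to the synchronous bound. The rates stated in all three theorems come from substituting $\eta=1/\sqrt{TH}$ and $s_r\propto TH$.

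## 4. Methodology

If (1) held with $w=-\beta\nabla F(x_{t-1})$ in place of $v=v_t$, the usual analysis of gradient descent would apply. Replacing $v$ by $w$ directly creates two errors, one in $\langle u,v\rangle$ and one in $\rho\|v\|^2$.

The second error can be avoided. If $\|w\|\le\|v\|$, it already has the favorable sign. Otherwise, multiply the test by $\lambda=\|w\|^2/\|v\|^2$, so that its quadratic term becomes exactly $\rho\|w\|^2$. It remains to compare $\lambda v$ with $w$.

Inversion in the sphere of radius $\|w\|$ about the origin sends $v$ to $\lambda v$ and fixes $w$. Hence $\|\lambda v-w\|=\sqrt\lambda\,\|v-w\|$. The factor $\sqrt\lambda$ is large when $v$ is short. In that case the length test forces $u$ to be short as well, and the two effects cancel.

## 5. Theoretical Analysis

### 5.1. Assumptions

We state the hypotheses of [1] in the form in which its proofs use them.

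**Assumption 1** (Smoothness). *The gradient $\nabla F$ is $L$-Lipschitz. In particular, by integration along a segment, $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$.*

**Assumption 2** (Variance). *The gradients that make up $v_t$ satisfy $\mathbb E\|\xi_{t,h}\|^2\le\sigma^2/s_r$.*

**Assumption 3** (Bounded gradients). *All training and validation gradients satisfy $\|\nabla f(x;z)\|\le G$. Consequently, $\|\nabla F(x)\|\le G$.*

**Assumption 4** (Global minimum). *$F$ has a minimizer $x_*$. We put $\Delta=F(x_0)-F(x_*)$.*

**Assumption 5** (Validation data). *For all $x$, $\|\nabla F_r(x)-\nabla F(x)\|\le r$.*

Assumption 1 of [1] displays only the quadratic upper bound, but the proofs of Theorems A2 and A4 there use the Lipschitz property. Likewise, the proof of Theorem A1 there applies the variance bound to the vector that approved the update.

No sign for $c$ and no upper limit for the mixing weight $\alpha$ are specified in [1], whose experiments use $c=0$ and $\alpha\le1$. We obtain (2) for all $c\ge0$ and $\alpha\le2$, and we treat negative $c$ separately. Section 6 shows that (2) becomes false if any one of these four conventions is simply dropped.

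### 5.2. Byzantine Tolerance

An update that passes the test against $v$ nearly passes it against every nearby vector.

**Lemma 1** (Transfer of the test). *Let $\rho,\epsilon\ge0$ and $v\ne0$. Suppose that $\langle u,v\rangle\ge\rho\|v\|^2+\epsilon$ and $\|u\|\le\kappa\|v\|$. Then, for every $w$,*

$$\langle u,w\rangle\ge\rho\|w\|^2+\epsilon-\kappa\max\{\|v\|,\|w\|\}\,\|v-w\|.$$

### 5.3. Convergence

**Theorem 1** (Error bound in both modes, with any compressor). *Let $c\ge0$, $\alpha>0$, and $K=\kappa+\alpha\kappa^2(\tau+\frac12)$. Under Assumptions 1–5, a validated run satisfies*

$$\mathcal E_T\le\frac1\rho\left[\frac{\Delta}{T\alpha\beta}+KL\beta G^2+\kappa Gr-c+\frac{\kappa G\sigma}{\sqrt{s_r}}\right].\tag{4}$$

*In particular, (2) holds for $\alpha\le2$, and (3) holds in the synchronous mode, with or without compression.*

For $\eta=1/\sqrt{TH}$ and $s_r=TH$, the bound reads

$$\mathcal E_T\le\frac{\Delta/\alpha+KLHG^2+\kappa G\sigma}{\rho\sqrt{TH}}+\frac{\kappa Gr-c}{\rho}.$$

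Theorem 1 also closes a small gap. In the proof of Theorem A4 in [1], the term $\alpha(1+\gamma)H\eta r\sqrt{V_3}$ is lost during telescoping. Keeping it would change the coefficient $2+\gamma+4\rho$ in (2) to $4+3\gamma+4\rho$. By (4), the smaller, printed coefficient is valid.

For completeness, we also cover negative margins.

**Proposition 1** (Negative margins). *Let $c<0$. Suppose that Assumptions 1–5 hold and that the validation gradients are unbiased, in the sense that $\mathbb E[\xi_{t,h}\mid x_{t'}]=0$. Then (4) holds after adding $2Gr+2(1+\alpha\kappa\tau)L\beta G^2$ to its right side. In particular, (3) holds in the synchronous mode, and (2) holds whenever $1+\alpha\kappa\tau\le2(\tau+1)$.*

The last condition corresponds to the drift estimate $\|y_{t,h-1}-x_{t-1}\|\le2(\tau+1)\beta G$, which [1] uses without stating a condition.

## 6. Examples

The following examples are not used in the proofs. Each violates (2) when one convention of Section 5.1 is removed. All have $H=\delta=s_r=1$ and $r=0$, and a Byzantine worker supplies the updates. Gradients are exact except in Example 3.

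**Example 1** (Unbounded mixing weight). Take $F(x)=\sin x$, $L=G=\rho=\gamma=1$, $c=0$, and $x_0=0$. Let $T=\tau+1=1000$ and $\alpha\eta=\pi/100$. In every step, use $t'=0$ and $u_t=v_t=-\eta$. Then $x_t=-\pi t/100$, so $\mathcal E_T=1/2$. As $\eta\to0$, the right side of (2) tends to $\frac1{10\pi}+\frac\pi{50}<0.1$.

**Example 2** (Unrestricted negative margin). Keep $F$, and choose $x_0$ with $\cos x_0=1/10$. Take $T=2$, $\alpha=\tau=1$, $\eta=1/100$, $\kappa=500\pi$, and $c=-\rho/100$. With $t'=0$, the update $u_t=\kappa v_t=-\pi/2$ passes (1) in both steps, so $\mathcal E_T=1/2$. As $\rho\to\infty$, the right side of (2) tends to $0.09$.

**Example 3** (Variance bounded only before approval). Let $f(x;z)=zx$, where $z=\pm1$ with probability $\sigma^2/2$ each and $z=0$ otherwise. Then $F=0$ and $\mathcal E_T=0$. Take $L=G=\alpha=\gamma=1$, $\tau=0$, and $\rho=c=1/2$. If the validator keeps redrawing until it approves an update, every $v_t$ is nonzero, and $u_t=v_t$ passes. As $\sigma,\eta\to0$, the right side of (2) tends to $-1$.

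**Example 4** (One-sided smoothness). Let $q(a,b)=s(a)+b$, where $s(a)=a^2+\frac14$ for $|a|\le\frac12$ and $s(a)=|a|$ otherwise. Let $\phi'$ equal $-1$ on $(-\infty,3]$, then increase with slope $L/2$ until it reaches $0$, and then remain $0$. The function $F=\phi\circ q$ attains its minimum. It satisfies the quadratic upper bound with constant $L$, because $q$ is convex and $\sqrt2$-Lipschitz, while $\phi'$ is nonpositive and $L/2$-Lipschitz.

Take $\eta=\alpha=\tau=1$, $\rho=\frac12$, $\gamma=G^2=2$, and $c=0$. The points $x_0=(-\frac12,0)$ and $x_t=(\frac12(-1)^{t-1},2)$, $t\ge1$, form a validated run with $t'=\max\{t-2,0\}$. Here $\mathcal E_T=2$. The right side of (2) tends to $0$ as $T\to\infty$ and then $L\to0$.

## 7. Conclusions

The ZenoPS error bound follows from the inversion distance formula and the standard descent argument, with smaller constants and no compression term.

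Like the original theorem, the result counts approved updates. Compression and attacks can still slow training by lowering the approval rate, and bounding that rate requires a model of the workers. It would also be useful to quantify how far an attacker can inflate $N_t$ by choosing when to submit. Inequality (6) below remains valid under such attacks.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Put $M=\max\{\|v\|,\|w\|\}$ and $\lambda=M^2/\|v\|^2\ge1$. Either $\lambda=1$ or $\lambda\|v\|^2=\|w\|^2$, so expanding the squares gives

$$\|\lambda v-w\|^2-\lambda\|v-w\|^2=(\lambda-1)\left(\lambda\|v\|^2-\|w\|^2\right)=0.$$

By the test and the Cauchy–Schwarz inequality,

$$\rho\|w\|^2+\epsilon\le\lambda\left(\rho\|v\|^2+\epsilon\right)\le\langle u,\lambda v\rangle\le\langle u,w\rangle+\sqrt\lambda\,\|u\|\,\|v-w\|.$$

Finally, $\sqrt\lambda\,\|u\|\le\kappa\sqrt\lambda\,\|v\|=\kappa M$. □

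### A.2. Proof of Theorem 1

Put $w_t=-\beta\nabla F(x_{t-1})$. By Assumption 3 and (1), we have $\|v_t\|,\|w_t\|\le\beta G$ and $\|u_t\|\le\kappa\beta G$. Also $v_t\ne0$, because $u_t\ne0$.

The points $y_{t,h-1}$ and $x_{t-1}$ are joined through $x_{t'}$ by at most $H$ local steps and $\tau$ server steps. Their distance is therefore at most $(1+\alpha\kappa\tau)\beta G$. Assumptions 1 and 5 now give

$$\|v_t-w_t\|\le\eta\sum_{h\in[H]}\|g_{t,h}-\nabla F(x_{t-1})\|\le\beta\left[N_t+r+(1+\alpha\kappa\tau)L\beta G\right].\tag{5}$$

Applying smoothness, and then Lemma 1 with (5) and $\epsilon=c\beta^2$, we obtain

$$\begin{aligned}\frac{F(x_{t-1})-F(x_t)}{\alpha\beta}&\ge\frac{\langle u_t,w_t\rangle}{\beta^2}-\frac{\alpha\kappa^2}{2}L\beta G^2\\&\ge\rho\|\nabla F(x_{t-1})\|^2+c-\kappa G(N_t+r)-KL\beta G^2.\end{aligned}\tag{6}$$

The average of the left side over $t\in[T]$ is at most $\Delta/(T\alpha\beta)$. By Assumption 2 and Jensen's inequality, $\mathbb EN_t\le\sigma/\sqrt{s_r}$. Averaging (6) and taking expectations proves (4).

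To deduce (2) and (3), compare terms using $\kappa\le1+\gamma/2\le1+\gamma$ and

$$K\le(1+\gamma)\left(1+\alpha\tau+\frac\alpha2\right).$$

The last factor is at most $2\tau+2+\alpha$ whenever $\alpha\tau\le2\tau+1$, and in particular for $\alpha\le2$. In the synchronous mode it equals $3/2$. All additional terms in (2) and (3) are nonnegative. □

### A.3. Proof of Proposition 1

In place of Lemma 1, use (1) and Cauchy–Schwarz directly:

$$\langle u_t,w_t\rangle\ge\rho\|v_t\|^2+\epsilon-\kappa\beta G\|v_t-w_t\|.$$

The preceding proof then gives (4) with the average of $\mathbb E[\|w_t\|^2-\|v_t\|^2]/\beta^2$ added to its right side. For $p=-\beta\nabla F(x_{t'})$, adding and subtracting $\|p\|^2$ gives

$$\|w_t\|^2-\|v_t\|^2\le2\beta G\|w_t-p\|+2\langle p,p-v_t\rangle.$$

Here $\|p\|\le\beta G$ and $\|w_t-p\|\le\alpha\kappa\tau L\beta^2G$. Unbiasedness and $\|y_{t,h-1}-x_{t'}\|\le\beta G$ give $\|\mathbb E[p-v_t\mid x_{t'}]\|\le\beta(r+L\beta G)$. Since $p$ is a function of $x_{t'}$, the added term is at most

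$$2Gr+2(1+\alpha\kappa\tau)L\beta G^2.$$

The comparison in Appendix A.2 left unused the terms $2Gr+2L\beta G^2$ in (3) and $2Gr+4(\tau+1)L\beta G^2$ in (2). These absorb the added term in the two stated cases. In the second case that comparison applies because $\alpha\tau\le\alpha\kappa\tau\le2\tau+1$. □
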